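\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\ah}{\widehat{a}}
\newcommand{\OK}{\mathcal{O}_K}
\newcommand{\Eopt}{\mathcal{E}_{opt}}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\uA}{u_{\mathcal A}}

\title{Maximum Norm Error Analysis of Deep Ritz Methods\\ for Elliptic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates for the deep Ritz method (DRM) are usually stated in the $H^1$ norm, which controls neither the computed solution nor its gradient at a given point. We prove rates in $W^{1,p}$ and $L^p$, $2\le p\le\infty$, for second order elliptic equations with Dirichlet, Neumann and Robin boundary conditions in dimension $d\ge2$. The source and the potential need only be bounded. With the standard loss and $N$ Monte Carlo samples, sufficiently accurate minimizers over an explicit class of logistic or hyperbolic tangent networks of depth three have expected error $O(N^{-(1-\mu)/(d+2)})$ in $W^{1,\infty}$ and $O(N^{-2(1-\mu)/(d+2)})$ in $L^\infty$, where $\mu>0$ is arbitrarily small. The bounds hold up to the boundary and allow any amount of over-parameterization. They persist when the source is evaluated at only part of the sample, and the resulting number of evaluations is minimax optimal up to $\mu$.
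\end{abstract}

\section{Introduction}

Elliptic equations are often solved for the sake of a local quantity, such as a peak temperature or the largest flux through a wall. For the finite element method, the energy estimate was therefore complemented long ago by estimates in the maximum norm \cite{Nit,RS}; see also \cite[Chapter 8]{BS}. Their proofs rely on Galerkin orthogonality in a linear trial space.

Neural network solvers replace this space by a nonlinear class, and the mesh by random samples. Two prominent examples are physics-informed neural networks \cite{RPK}, which minimize a residual, and the deep Ritz method (DRM) \cite{EY}, which minimizes an energy. This paper establishes maximum norm estimates for the latter.

\subsection{Related works and contributions}

Our starting point is the theorem of Jiao, Lai, Lo, Wang and Yang \cite{JLLWY} for $-\Delta u+wu=f$ with bounded $f$ and $w$. Using logistic or hyperbolic tangent networks of depth $C\log(d+1)$, they obtain an $H^1$ error $\epsilon$ from $\epsilon^{-Cd\log(d+1)/(1-\mu)}$ samples. Networks with $\mathrm{ReLU}^2$ activation are treated in \cite{Duan}, and the boundary penalty in \cite{MZ}. Localization of the empirical process later reduced the sample size to $\epsilon^{-(d+2)}$, up to logarithms, for solutions with two derivatives on a cube \cite{Lu,XLH}. Lu et al.\ \cite{Lu} also proposed to use more points for the gradient term than for the source term. They proved that this gives the minimax rate for Fourier estimators, while their bound for networks did not improve. The optimization error is included in \cite{JLWYZ}, and \cite{survey} is a recent survey.

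These results rest on bounds for the excess energy. Passing from such a bound to $W^{1,\infty}$ by an inverse inequality at resolution $\epsilon$ costs a factor $\epsilon^{-d/2}$, which leaves no convergence for $d\ge2$. Duality has been applied to the Ritz method in linear kernel spaces \cite{KW}, and pointwise certificates computed from residuals are given in \cite{Anwer}. In regression, maximum norm rates have been obtained by changing the loss \cite{Ima} and by local perturbation of least squares estimators \cite{SZ,LSE}. We know of no a priori maximum norm rate for the sampled DRM with trained hidden layers.

\textbf{Can DRM approximate the solution and its gradient uniformly, at essentially the sample size of the best $H^1$ estimates?} We show that it can. Let $\mathcal N_\rho(\mathcal D,\mathfrak n,B)$ consist of the $\rho$-networks of depth $\mathcal D$ with at most $\mathfrak n$ nonzero weights, each bounded by $B$. Let $u^*$ be the exact solution and $\uA$ the output of a solver with sufficiently small optimization error. We prove the following for all three boundary conditions.
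\begin{itemize}
\item There is an explicit class
\[
\mathcal P\subset\mathcal N_\rho\big(3,\ C\epsilon^{-d/(1-\mu)},\ \epsilon^{-(3d+2)/(1-\mu)}\big),
\]
defined by constraints on the weights only, for which the loss of \cite{JLLWY} with $\epsilon^{-(d+2)/(1-\mu)}$ samples gives
\[
\E\|\uA-u^*\|_{W^{1,p}(\Omega)}\le C\epsilon,\qquad
\E\|\uA-u^*\|_{L^{p}(\Omega)}\le C\epsilon^2,\qquad 2\le p\le\infty.
\]
The width may be increased without limit (Theorem \ref{main}).
\item The same bounds hold if $f$ and $w$ are evaluated at only $\epsilon^{-\max\{d,4\}/(1-\mu)}$ of the sample points. Every algorithm that attains them needs $c\epsilon^{-\max\{d,4\}}$ values of $f$ (Proposition \ref{lower}).
\item For $p=2$ both bounds also hold for an entire class $\mathcal N_\rho(2,\mathfrak n,B)$, with a larger $\mathfrak n$ and no structural constraint (Theorem \ref{plain}).
\end{itemize}
Table \ref{tab} compares these results with earlier ones. The exponent $d+2$ was already known for the $H^1$ norm. What is new is that it suffices in the stronger norms, and that it yields twice the order of accuracy for the function values.

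\begin{table}[ht]
\centering\small
\caption{Sample sizes for solutions with two derivatives. Logarithms and $\mu$ are omitted.}\label{tab}
\begin{tabular}{cccc}
\toprule
Paper & Activation & Samples & Error\\
\midrule
\cite{JLLWY} & logistic, tanh & $\epsilon^{-Cd\log(d+1)}$ & $\epsilon$ in $H^1$\\
\cite{Lu} & $\mathrm{ReLU}^3$ & $\epsilon^{-(d+2)}$ & $\epsilon$ in $H^1$\\
\cite{XLH} & $\mathrm{ReLU}$ & $\epsilon^{-(d+2)}$ & $\epsilon$ in $H^1$\\
This paper & logistic, tanh & $\epsilon^{-(d+2)}$ & $\epsilon$ in $W^{1,\infty}$ and $\epsilon^2$ in $L^\infty$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. Combining a weighted energy estimate with a weighted duality argument is the finite element strategy of \cite{Nit,RS}. Sums of subnetworks whose output weights have bounded absolute sum appear in \cite{JLWYZ}, and windowed subnetworks in \cite{MMN}. The convex relaxation and its optimality conditions come from \cite{Bengio,Bach}; see \cite{SPT} for their use with radial basis functions and PDEs. The main new step is Lemma \ref{multiplier}. It shows that the optimality conditions survive multiplication by a slowly varying weight, and it replaces both Galerkin orthogonality and superapproximation.

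Section 2 defines the networks. Section 3 describes the method and splits the error. Sections 4 and 5 treat approximation and sampling. Section 6 contains the main theorems, and Section 7 discusses what remains open.

\section{Neural Network}

A $\rho$-network of depth $\mathcal D$ is a composition of $\mathcal D$ affine maps, with $\rho$ applied to each coordinate between consecutive maps. Biases count as weights. Throughout, $\sigma(t)=1/(1+e^{-t})$, and $\rho$ is $\sigma$ or $\tanh$. Fix $d\ge2$ and $\mu\in(0,1)$. For small $\epsilon>0$ put
\begin{equation}\label{scales}
\begin{gathered}
\ell=\epsilon^{1/(1-\mu)},\qquad \kappa=\frac{\mu}{3d+5},\qquad T=\ell^{-\kappa},\qquad L=\log(1/\ell),\\
h=T\ell,\qquad H=T^4\ell,\qquad r=T^6\ell,\qquad D=H/h=T^3,\qquad R=\ell^{-3d-2}.
\end{gathered}
\end{equation}
Thus $\ell<h<H<r<T^{3d+5}\ell=\epsilon$. Define
\[
\chi(t)=\sigma(t+1)-\sigma(t-1),\quad
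\tau(t)=D\big(\sigma(t/D)-\tfrac12\big),\quad
Q(t)=D^2\big(\chi(0)-\chi(t/D)\big).
\]
For $|t|\ll D$, the function $\tau$ is nearly linear and $Q$ is nearly quadratic.

Fix any integer $W_0\ge0$ and any $B_0\ge1$. A \emph{unit} is a function $\phi_\theta=\sigma(z_\theta)$, where
\begin{equation}\label{unit}
z_\theta(x)=b+\sum_{i=1}^d\big(s_i\tau(\xi_i)-Q(\xi_i)\big)+\sum_{l=1}^{W_0}t_l\,\sigma(\omega_l\cdot\xi+b_l),
\qquad \xi=\frac{A(x-x_\theta)}{h}.
\end{equation}
The parameter $\theta=(x_\theta,A,b,s,(t_l,\omega_l,b_l)_l)$ ranges over the compact set $\Theta$ given by
\[
x_\theta\in[-1,2]^d,\quad \|A\|,\|A^{-1}\|\le B_0,\quad -T\le b\le B_0,\quad |s_i|,|t_l|,|\omega_l|,|b_l|\le B_0 .
\]
The terms $Q(\xi_i)$ form a window around the center $x_\theta$. For an integer $m\ge\ell^{-d}$, our class is
\begin{equation}\label{class}
\mathcal P=\Big\{\sum_{j=1}^m a_j\phi_{\theta_j}:\ \theta_j\in\Theta,\ \sum_{j=1}^m|a_j|\le R\Big\}.
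\end{equation}
All the $a_j$ and $\theta_j$ are trained. A unit has $3d+W_0$ neurons in the first hidden layer and one in the second, and its weights are bounded by $C/\ell$. Since $\sigma(t)=\frac12+\frac12\tanh(t/2)$, we have $\mathcal P\subset\mathcal N_\rho(3,Cm,R)$ for both activations when $\epsilon$ is small.

\paragraph{Conventions.} Positive constants $C,c$ may depend on $d,\mu,W_0,B_0$, on the domain, on the exponent and the bounds in assumption (A) below, and on the coefficients of a Robin condition. They never depend on $\epsilon$, $m$, the samples or their numbers. We always take $\epsilon$ small in terms of the same quantities. Exponents $c_d$ depend on $d$ only.

A function $\psi\in C^\infty(\R^d)$ is \emph{tame} if $|\partial^\nu\psi|\le C_\nu\ell^{-c_d}h^{-|\nu|}$ for every multi-index $\nu$. Sums, products and first derivatives of tame functions are tame. The symbol $\OK$ denotes a quantity bounded in absolute value by $C\ell^{K-c_d}$. The number $K$ is fixed in terms of $d$, so large that each $\OK$ below is at most $C\ell^{2d+4}$. Put $k=\lceil 2K/\kappa\rceil+d+2$, so that $T^{-k/2}\le\ell^K$. Finally,
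\[
|\psi|_j(x)=\sum_{|\nu|\le j}|\partial^\nu\psi(x)|,\qquad
[\psi]_y=\max_{|\nu|\le k}\sup_{|x-y|\le H}H^{|\nu|}|\partial^\nu\psi(x)|,\qquad
[\psi]=\sup_{y\in\R^d}[\psi]_y,
\]
and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$.

\begin{Lemma}\label{decay}
Write $\tau^\nu=\prod_i\tau(\xi_i)^{\nu_i}$ and $\langle\xi\rangle=\min\{|\xi|,D\}$. For fixed $j\ge0$ and multi-indices $\nu,\nu'$, uniformly in $\theta\in\Theta$ and $x\in\R^d$,
\[
\big|\partial_x^{\nu'}\big(\tau^\nu\sigma^{(j)}(z_\theta)\big)\big|\le Ch^{-|\nu'|}\exp\big(b-c\langle\xi\rangle^2\big).
\]
In particular, all members of $\mathcal P$ are tame.
\end{Lemma}
\begin{proof}
From $\chi(t)=\sinh1/(\cosh t+\cosh1)$ we get $Q(t)\ge c\min\{|t|,D\}^2$. Moreover $|\tau(t)|+|Q'(t)|\le C\min\{|t|,D\}$, and each higher derivative of $\tau$ and $Q'$ is bounded independently of $D$. Hence $z_\theta\le b+C-c\langle\xi\rangle^2$, and each $\xi$-derivative of $z_\theta$ of positive order is bounded by $C(1+\langle\xi\rangle)$. Apply the chain rule and the bound $|\sigma^{(j)}(z)|\le C_je^z$.
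\end{proof}

\section{Deep Ritz Method and Error Decomposition}

As in \cite{JLLWY}, let $\Omega\subset[0,1]^d$ be open and convex with $C^\infty$ boundary. Let $u^*$ solve
\[
-\Delta u+wu=f\quad\text{in }\Omega
\]
with either the Dirichlet condition $u=0$ or the Robin condition $\alpha u+\beta\dn u=g$ on $\partial\Omega$. In the latter, $\alpha\ge0$ and $\beta>0$ are fixed, and $\alpha=0$ is the Neumann problem. For a given $p\in[2,\infty]$ we assume
\[
\text{(A)}\qquad f,w\in L^\infty(\Omega),\qquad w\ge c_w>0,\qquad g\in W^{1-1/p,p}(\partial\Omega).
\]
For $p=2$ this is the assumption of \cite{JLLWY}, and for $p=\infty$ it asks that $g$ be Lipschitz. Put $q=p$ if $p<\infty$, and $q=2d/\kappa$ if $p=\infty$.

To treat the boundary conditions together, set
\[
\begin{array}{llll}
\text{Robin:}& V=H^1(\Omega),&\gamma=\alpha/\beta,&\iota=0;\\
\text{Dirichlet:}& V=H^1_0(\Omega),&\gamma=0,&\iota=1,\quad \alpha=1,\quad g=0,\quad\beta=\ell^3.
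\end{array}
\]
In the second line $\beta$ is the penalty parameter, and no constant depends on it. Let
\[
a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+wuv)+\gamma\int_{\partial\Omega}uv .
\]
The trace inequality $\int_{\partial\Omega}|\psi|\le C\int_\Omega|\psi|_1$ gives
\begin{equation}\label{cont}
|a(u,v)|\le C\int_\Omega|u|_1|v|_1 .
\end{equation}

\begin{Lemma}\label{reg}
Let $1<s<\infty$, $\varphi\in L^s(\Omega)$ and $\vartheta\in W^{1-1/s,s}(\partial\Omega)$. The equation $-\Delta z+wz=\varphi$ with $\dn z+\gamma z=\vartheta$ on $\partial\Omega$ has a unique solution in $W^{2,s}(\Omega)$, and
\[
\|z\|_{W^{2,s}}\le C_s\big(\|\varphi\|_s+\|\vartheta\|_{W^{1-1/s,s}(\partial\Omega)}\big).
\]
The same holds, without $\vartheta$, for the boundary condition $z=0$. In particular $\|u^*\|_{W^{2,q}}\le C$.
\end{Lemma}
\begin{proof}
See \cite{ADN} and \cite[Section 2.4]{Gri}.
\end{proof}

Let $X_1,\dots,X_N$ and $Y_1,\dots,Y_M$ be independent uniform samples from $\Omega$ and $\partial\Omega$. For $n\le N$ write
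\[
I_n[\psi]=\frac{|\Omega|}{n}\sum_{i=1}^n\psi(X_i),\qquad J_M[\psi]=\frac{|\partial\Omega|}{M}\sum_{j=1}^M\psi(Y_j).
\]
We denote by $I_n^\circ$ and $J_M^\circ$ these rules minus the exact integrals. The empirical loss is
\begin{equation}\label{loss}
\Lh(u)=\tfrac12I_N\big[|\nabla u|^2\big]+I_n\big[\tfrac12wu^2-fu\big]+\beta^{-1}J_M\big[\tfrac\alpha2u^2-gu\big].
\end{equation}
For $n=N$ it is exactly the loss of \cite{JLLWY}. The option $n<N$ is taken from \cite{Lu}. A solver returns a measurable $\uA\in\mathcal P$, with optimization error
\[
\Eopt=\Lh(\uA)-\inf_{\mathcal P}\Lh .
\]
We also use
\begin{gather*}
\ah(u,v)=I_N[\nabla u\cdot\nabla v]+I_n[wuv]+\gamma J_M[uv],\qquad
\widehat F(v)=I_n[fv]+\beta^{-1}J_M[gv],\\
\Gamma=1+J_M\big[|g|^q+|\dn u^*|^q\big]^{1/q}.
\end{gather*}
Lemma \ref{reg} and the trace theorem give $\E\Gamma^2\le C$.

Let $\mathcal C$ be the convex hull of $\{\pm R\phi_\theta:\theta\in\Theta\}$. It contains $\mathcal P$ and consists of tame functions. The loss depends on finitely many values of $u$ and $\nabla u$, and in finite dimensions the convex hull of a compact set is compact. Hence $\Lh$ has a minimizer $\bar u$ on $\mathcal C$. Write it as a finite sum $\bar u=\sum_ja_j\phi_{\theta_j}$ with $\sum_j|a_j|\le R$, and define
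\[
\Lambda(\psi)=\Lh'(\bar u)\psi=\ah(\bar u,\psi)+\iota\beta^{-1}J_M[\bar u\psi]-\widehat F(\psi),\qquad
\lambda=\max_{\theta\in\Theta}|\Lambda(\phi_\theta)|.
\]
We will often use the crude bound
\begin{equation}\label{crude}
|\Lambda(\psi)|\le C\ell^{-c_d}\,\Gamma\,\|\psi\|_{C^1(\overline\Omega)} .
\end{equation}
With a smooth approximation $u_H\in V$ of $u^*$, chosen in Section 4, we split the error as
\begin{equation}\label{split}
\uA-u^*=(\uA-\bar u)+e+(u_H-u^*),\qquad e=\bar u-u_H .
\end{equation}

\begin{Proposition}\label{decomp}
(1) We have $\Lambda(\bar u)=-\lambda R$, and $a_j\Lambda(\phi_{\theta_j})=-\lambda|a_j|$ for every $j$.

(2) We have $\frac12\ah(\uA-\bar u,\uA-\bar u)\le\Eopt+\OK\Gamma$.

(3) For every $\psi\in C^1(\overline\Omega)$,
\begin{equation}\label{identity}
\Lambda(\psi)=\ah(e,\psi)+a(u_H-u^*,\psi)+Z(\psi)+\iota J_M\big[(\beta^{-1}e+\dn u^*)\psi\big],
\end{equation}
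where
\[
Z(\psi)=I_N^\circ[\nabla u_H\cdot\nabla\psi]+I_n^\circ[(wu_H-f)\psi]+J_M^\circ[G_\partial\psi],\qquad
G_\partial=\gamma u_H-\beta^{-1}g-\iota\dn u^* .
\]
\end{Proposition}
\begin{proof}
(1) Optimality gives $\Lambda(v-\bar u)\ge0$ for $v\in\mathcal C$, so $\Lambda(\bar u)=\min_{\mathcal C}\Lambda=-\lambda R$. The nonnegative numbers $a_j\Lambda(\phi_{\theta_j})+\lambda|a_j|$ therefore have a nonpositive sum, and all of them vanish.

(2) Cover $[0,1]^d$ by $CT^{-d/2}\ell^{-d}$ cubes of side $h/\sqrt T$. Associate with a function the list of its derivatives of order at most $k$ at their centers. This list has at most $\ell^{-d}-1$ entries. By Carath\'eodory's theorem, some $\tilde u\in\mathcal C$ with at most $\ell^{-d}$ units has the same list as $\bar u$. Thus $\tilde u\in\mathcal P$, and Taylor's theorem gives
\[
\|\tilde u-\bar u\|_{C^1(\overline\Omega)}\le CRh^{-1}T^{-k/2}=\OK.
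\]
Hence $\inf_{\mathcal P}\Lh\le\Lh(\bar u)+\OK\Gamma$. On the other hand, $\Lh$ is quadratic and $\Lambda(\uA-\bar u)\ge0$, so $\Lh(\uA)-\Lh(\bar u)\ge\frac12\ah(\uA-\bar u,\uA-\bar u)$.

(3) Insert $\bar u=e+u_H$ into $\Lambda$. Then use $\iota u_H=0$ on $\partial\Omega$ and Green's formula
\[
a(u^*,\psi)=\int_\Omega f\psi+\int_{\partial\Omega}(\beta^{-1}g+\iota\dn u^*)\psi.\qedhere
\]
\end{proof}

\section{Approximation Error}

We first smooth at scale $H$ while preserving the Dirichlet condition. Put
\[
\mathcal MG(x)=H^{-1}\int_{\Omega\cap B(x,CH)}|x-y|^{1-d}G(y)\,dy .
\]
This is convolution with a kernel whose $L^1$ norm is at most $C$.

\begin{Lemma}\label{smooth}
There is a linear map $S:V\cap H^2(\Omega)\to C_c^\infty(\R^d)$ such that $Sv|_\Omega\in V$,
\begin{gather}
|\partial^\nu Sv|\le C_\nu H^{-d-|\nu|}\|v\|_1\quad\text{on }\R^d,\label{S1}\\
H^{-2}|v-Sv|+H^{-1}|v-Sv|_1+|Sv|_2\le C\mathcal M|v|_2\quad\text{a.e. in }\Omega.\label{S2}
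\end{gather}
\end{Lemma}
\begin{proof}
On $\R^d$, convolve with a nonnegative radial mollifier $\varpi_H$ supported in $B(0,H)$. Then \eqref{S1} and the bound for $|Sv|_2$ are immediate. The first moments of $\varpi_H$ vanish, so Taylor's formula gives
\[
H^{-2}|v-\varpi_H*v|(x)+H^{-1}|\nabla(v-\varpi_H*v)|(x)\le C\int_0^1\!\!\int\varpi_{tH}(y)|\nabla^2v(x-y)|\,dy\,dt .
\]
Since $\int_0^1\varpi_{tH}(y)\,dt\le CH^{-1}|y|^{1-d}\mathbf 1_{|y|\le H}$, this proves \eqref{S2} on $\R^d$.

On the half-space $\{y_d>0\}$, first extend $v$ to $y_d<0$. Use $-v(y',-y_d)$ in the Dirichlet case and $3v(y',-y_d)-2v(y',-2y_d)$ in the Robin case. Both extensions are in $H^2$. The first is odd, so its mollification vanishes on $\{y_d=0\}$. If $x_d>0>y_d$, each reflected point $y^*$ satisfies $|x-y^*|\le2|x-y|$. The estimates on $\R^d$ therefore imply those on the half-space.

For $\Omega$, split $v$ by a fixed smooth partition of unity. Apply the first construction to the interior piece, and the second to each boundary piece in a smooth chart that flattens the boundary. Cutoffs and charts change only the constants.
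\end{proof}

From now on $u_H=Su^*$ and $U=|u^*|_2$. Then $u_H$ is tame and $\|u_H\|_{W^{2,q}}\le C$. Young's inequality gives $\|\mathcal MU\|_p\le CH^{-d(1/q-1/p)}\|U\|_q\le CT$. Therefore
\begin{equation}\label{app}
\|u_H-u^*\|_{W^{1,p}}\le CTH\le C\epsilon,\qquad \|u_H-u^*\|_p\le CTH^2\le C\epsilon^2 .
\end{equation}

The next lemma is an approximation result in dual form. It says that multiplying a unit by a slowly varying function is almost the same as rescaling it, because the difference is a combination of units with small coefficients.

\begin{Lemma}\label{multiplier}
For $\theta\in\Theta$ and $\psi\in C^k(\R^d)$,
\[
\big|\Lambda\big((\psi-\psi(x_\theta))\phi_\theta\big)\big|\le CT^{-1}\lambda\,[\psi]_{x_\theta}+\OK\Gamma\,[\psi].
\]
\end{Lemma}
\begin{proof}
\emph{Step 1: differentiation in $s$.} Regard $G=\Lambda(\phi_\theta)$ as a function of $s\in[-B_0,B_0]^d$, with the other parameters fixed. Then $|G|\le\lambda$ and
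\[
\partial_s^\nu G=\Lambda\big(\tau^\nu\sigma^{(|\nu|)}(z_\theta)\big).
\]
By Lemma \ref{decay} and \eqref{crude}, the derivatives of order $k$ are bounded by $C\ell^{-c_d}\Gamma$. Every $s$ belongs to a cube of side $1/T$ contained in $[-B_0,B_0]^d$. On that cube, the Taylor polynomial of $G$ at $s$ of degree $k-1$ is bounded by $\lambda+CT^{-k}\ell^{-c_d}\Gamma$. Equivalence of norms on polynomials and scaling give
\begin{equation}\label{step1}
\big|\Lambda\big(\tau^\nu\sigma^{(|\nu|)}(z_\theta)\big)\big|\le CT^{|\nu|}(\lambda+\OK\Gamma),\qquad|\nu|<k,\quad\theta\in\Theta.
\end{equation}

\emph{Step 2: integration in $b$.} Let $1\le j=|\nu|<k$, and regard $F=\Lambda(\tau^\nu\phi_\theta)$ as a function of $b\in[-T,B_0]$. Its $j$th derivative is bounded by \eqref{step1}. By Lemma \ref{decay} and \eqref{crude}, its derivatives of order $0,\dots,j-1$ at $b=-T$ are bounded by $Ce^{-T}\ell^{-c_d}\Gamma=\OK\Gamma$. Taylor's formula on an interval of length at most $2T$ yields
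\begin{equation}\label{step2}
|\Lambda(\tau^\nu\phi_\theta)|\le CT^{2|\nu|}(\lambda+\OK\Gamma).
\end{equation}

\emph{Step 3: expansion of $\psi$.} Use the coordinates $y_i=\tau(\xi_i)/D$, for which
\[
x=x_\theta+HA^{-1}\big(\sigma^{-1}(\tfrac12+y_i)\big)_{i=1}^d .
\]
On a ball $|y|\le c$, the $y$-derivatives of $\psi$ of order at most $k$ are bounded by $C[\psi]_{x_\theta}$. Expanding at $y=0$, write
\[
\psi-\psi(x_\theta)=\sum_{1\le|\nu|<k}p_\nu D^{-|\nu|}\tau^\nu+\mathcal R,\qquad|p_\nu|\le C[\psi]_{x_\theta}.
\]
Where $|\xi|\le T$ we have $|y|\le T^{-2}$, and hence $|\mathcal R|+H|\nabla\mathcal R|\le CT^{-2(k-1)}[\psi]$. Elsewhere $|\mathcal R|+H|\nabla\mathcal R|\le C[\psi]$, because $y$ and $H\nabla y$ are bounded, while $|\phi_\theta|+h|\nabla\phi_\theta|\le Ce^{-cT^2}$. Thus $|\Lambda(\mathcal R\phi_\theta)|\le\OK\Gamma[\psi]$ by \eqref{crude}. For the remaining terms use \eqref{step2} and $T^2/D=1/T$.
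\end{proof}

\begin{Corollary}\label{orth}
For $\psi\in C^k(\R^d)$ we have $|\Lambda(\psi)|\le(Ch^{-d}\lambda+\OK\Gamma)[\psi]$.
\end{Corollary}
\begin{proof}
Let $\phi^0(x)=\sigma(-\sum_iQ(x_i/h))$ and $m_0=\int_{[-1,1]^d}\phi^0\ge ch^d$. Each translate $\phi^0(\cdot-y)$ with $y\in[-1,2]^d$ is a unit. For $x\in\overline\Omega$ the cube $x-[-1,2]^d$ contains $(-1,1)^d$, outside which $\phi^0\le Ce^{-cD^2}$. Therefore
\[
\Big\|\int_{[-1,2]^d}\phi^0(\cdot-y)\,dy-m_0\Big\|_{C^1(\overline\Omega)}=\OK ,
\]
where the gradient is estimated as an integral of $\phi^0$ over the faces of that cube. Multiply by $\psi$ and apply $\Lambda$. Lemma \ref{multiplier} gives $|\Lambda(\psi\phi^0(\cdot-y))|\le(C\lambda+\OK\Gamma)[\psi]$, and division by $m_0$ completes the proof.
\end{proof}

\section{Statistical Error}

A single supremum over the class does not record where in $\Omega$ the sampling error occurs. We bound the quadrature error instead by integrals against random functions, which can be combined with any weight.

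\begin{Lemma}\label{kernel}
For $j=0,1,2$ there are kernels $\mathsf K_{j,\nu}$, $|\nu|\le j$, such that for every tame $\psi$ and $x\in\overline\Omega$,
\[
\psi(x)=\sum_{|\nu|\le j}\int_\Omega\mathsf K_{j,\nu}(x,y)\partial^\nu\psi(y)\,dy+\OK,\qquad
|\mathsf K_{j,\nu}(x,y)|\le CL\,(|x-y|+\ell)^{j-d}.
\]
Moreover,
\begin{equation}\label{inverse}
|\psi(x)|\le C\ell^{-d}\int_{\Omega\cap B(x,\sqrt d\,\ell)}|\psi|+\OK .
\end{equation}
\end{Lemma}
\begin{proof}
Let $\pi_x$ be the polynomial of degree less than $k$ such that $\int_\Omega\pi_xP=P(x)$ for all polynomials $P$ of degree less than $k$. It is bounded on $\Omega$, uniformly in $x\in\overline\Omega$. The functional
\[
\psi\mapsto\int_\Omega\pi_x(y)\,\psi(x+\ell(y-x))\,dy
\]
reproduces the value at $x$ of every such $P$. By Taylor's theorem, it differs from $\psi(x)$ by at most $C\ell^{-c_d}(\ell/h)^k=\OK$ for tame $\psi$. Since $\Omega$ is convex, its kernel is supported in $\Omega\cap B(x,\sqrt d\,\ell)$, and this kernel is bounded by $C\ell^{-d}$. This proves \eqref{inverse} and the case $j=0$.

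Integration along segments, as in the proof of \cite[Lemma 7.16]{GT}, gives
\[
\psi(x)=\frac1{|\Omega|}\int_\Omega\psi+\int_\Omega\mathsf K(x,y)\cdot\nabla\psi(y)\,dy,\qquad|\mathsf K(x,y)|\le C|x-y|^{1-d}.
\]
Substituting this into the formula for $j=0$ gives the case $j=1$. Substituting it once more for each first derivative gives the case $j=2$, because
\[
\int_\Omega(|x-y'|+\ell)^{1-d}|y'-y|^{1-d}\,dy'\le CL\,(|x-y|+\ell)^{2-d}.\qedhere
\]
\end{proof}

In the rest of the paper the sample sizes satisfy
\begin{equation}\label{samples}
N\ge\ell^{-(d+2)},\qquad N\ge n\ge\ell^{-\max\{d,4\}},\qquad M\ge\ell^{-\max\{d+1,4\}} .
\end{equation}

\begin{Lemma}\label{moment}
Let $i\in\{1,2\}$ and $2\le s<\infty$. Let $(\mathcal I,j)$ be one of the pairs $(I_N,i-1)$, $(I_n,i)$, $(J_M,i)$, and let $G$ be a deterministic $L^s$ function on the corresponding set $\Omega$ or $\partial\Omega$. There is a random function $\zeta\ge0$ on $\Omega$ such that, simultaneously for all tame $\psi$,
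\[
|\mathcal I^\circ[G\psi]|\le\int_\Omega\zeta\,|\psi|_j+\OK\big(\mathcal I[|G|]+\|G\|_{L^1}\big),\qquad
\big(\E\|\zeta\|_s^s\big)^{1/s}\le C_sL^2\ell^{\,i}\|G\|_{L^s}.
\]
\end{Lemma}
\begin{proof}
Put $\zeta(y)=\sum_{|\nu|\le j}|\mathcal I^\circ[G\,\mathsf K_{j,\nu}(\cdot,y)]|$. The first claim follows from Lemma \ref{kernel}.

Let $n'$ be the number of points of $\mathcal I$, and let $dx$ denote the volume or surface measure that it samples. Put $\mathsf k(x,y)=L(|x-y|+\ell)^{j-d}$. For independent copies $\Xi_l$ of a random variable $\Xi$, Rosenthal's inequality \cite{Ros} states that
\[
\E\Big|\frac1{n'}\sum_{l=1}^{n'}(\Xi_l-\E\Xi)\Big|^s\le C_s\Big(\big(\E\Xi^2/n'\big)^{s/2}+(n')^{1-s}\,\E|\Xi|^s\Big).
\]
Let $\mathsf S=L\ell^{j-d}=\sup\mathsf k$, and let $\mathsf V$ bound both $\sup_y\int\mathsf k^2dx$ and $\sup_x\int_\Omega\mathsf k^2dy$. H\"older's inequality gives $(\int G^2\mathsf k^2dx)^{s/2}\le\mathsf V^{s/2-1}\int|G|^s\mathsf k^2dx$. Applying Rosenthal's inequality for each $y$ and integrating in $y$, we find
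\[
\E\|\zeta\|_s^s\le C_s\|G\|_{L^s}^s\Big((\mathsf V/n')^{s/2}+(\mathsf V/n')(\mathsf S/n')^{s-2}\Big).
\]
For the three pairs, in order, we may take
\[
\mathsf V=CL^3\ell^{2i-2-d},\qquad \mathsf V=CL^3\max\{1,\ell^{2i-d}\},\qquad \mathsf V=CL^3\max\{1,\ell^{2i-d-1}\}.
\]
The last choice uses $|\partial\Omega\cap B(y,t)|\le Ct^{d-1}$. In each case \eqref{samples} gives $\mathsf V/n'\le CL^3\ell^{2i}$ and $\mathsf S/n'\le L\ell^i$.
\end{proof}

\begin{Theorem}\label{sta}
(1) For $i=1,2$ there is a random function $\zeta_i\ge0$ with $\E\|\zeta_i\|_q\le CL^2\ell^i$ such that, for all tame $\psi$,
\begin{equation}\label{noise}
|Z(\psi)|\le\int_\Omega\zeta_i|\psi|_i+\OK\Gamma .
\end{equation}
(2) There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le C\ell^K$ on which, for all tame $u,v,\psi$,
\begin{equation}\label{quad}
|(\ah-a)(u,v)|\le Ch\int_\Omega|u|_1|v|_1+\OK,\qquad |J_M^\circ[\psi]|\le h\int_\Omega|\psi|_1+\OK .
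\end{equation}
In particular, on $\mathcal G$,
\begin{equation}\label{coer}
\|v\|_{H^1}^2\le C\,\ah(v,v)+\OK .
\end{equation}
\end{Theorem}
\begin{proof}
(1) Apply Lemma \ref{moment} with $s=q$ to each term of $Z$, and add the resulting functions. The coefficients $\nabla u_H$, $wu_H-f$ and $G_\partial$ are deterministic and have $L^q$ norms at most $C$. Their empirical $L^1$ norms are at most $C\ell^{-c_d}\Gamma$.

(2) Apply Lemma \ref{moment} with $i=1$ and $s=4K/\kappa$, taking $G=1$, $G=w$ and $G=1$ for the three rules. Let $\zeta_0$ be the sum of the three functions. Then
\[
\E\int_\Omega\zeta_0\mathbf 1_{\{\zeta_0>h\}}\le h^{1-s}\,\E\|\zeta_0\|_s^s\le C(L^2/T)^s\le C\ell^{2K}.
\]
Let $\mathcal G$ be the event that this integral is at most $\ell^K$. Markov's inequality bounds $\mathbb P(\mathcal G^c)$. On $\mathcal G$ we have $\int\zeta_0|\Psi|_j\le h\int|\Psi|_j+\OK$ for tame $\Psi$ and $j\le1$. Taking $\Psi=\nabla u\cdot\nabla v$, $uv$ and $\psi$ proves \eqref{quad}. Finally \eqref{coer} follows from $a(v,v)\ge c\|v\|_{H^1}^2$.
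\end{proof}

\section{Convergence Rate for the Ritz Method}

\begin{Theorem}\label{main}
Let $d\ge2$, $2\le p\le\infty$ and $\mu\in(0,1)$, and assume (A). Let $u^*$ solve either the Robin problem, including the Neumann problem, or the Dirichlet problem. There are constants $C$ and $\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$ and $\ell=\epsilon^{1/(1-\mu)}$.

Let $\mathcal P$ be the class \eqref{class} with any $m\ge\ell^{-d}$. Use the loss \eqref{loss} with any sample sizes satisfying \eqref{samples}, for example
\[
n=N=M=\big\lceil\epsilon^{-(d+2)/(1-\mu)}\big\rceil,
\]
and with $\alpha=1$, $g=0$, $\beta=\ell^3$ in the Dirichlet case.

(1) If $\E\,\Eopt\le\epsilon^2\ell^{\,d(1-2/p)}$, then
\[
\E\|\uA-u^*\|_{W^{1,p}(\Omega)}\le C\epsilon .
\]

(2) If $\E\,\Eopt\le\epsilon^2\ell^{\,d}$, then in addition
\[
\E\|\uA-u^*\|_{L^{p}(\Omega)}\le C\epsilon^2 .
\]
\end{Theorem}

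\begin{Remark}
For $p=2$ and $m=\lceil\ell^{-d}\rceil$, part (1) has the assumption (A) and the conclusion of the main theorem of \cite{JLLWY}, with depth $3$. Measured in powers of $1/\ell$, the sample size drops from $Cd\log(d+1)$ to $d+2$, and the weight bound from at least $(9d+8)/2$ to $3d+2$. For the Dirichlet problem, the number of weights drops from $5d/2$ to $d$. The tolerance for $\Eopt$ is $\epsilon^2$. The statement in \cite{JLLWY} allows $\epsilon$, but the error decomposition used there also requires $\epsilon^2$.
\end{Remark}

The proof uses weights. For $x_0\in\overline\Omega$ let
\[
\delta(x)=(|x-x_0|^2+r^2)^{1/2},\qquad \eta=\delta^{-d},\qquad \|v\|_\eta^2=\int_\Omega\eta|v|^2,\qquad \|v\|_{1/\eta}^2=\int_\Omega\eta^{-1}|v|^2 .
\]
We have $|\partial^\nu\delta^t|\le C\delta^{t-|\nu|}$ for fixed $t$ and $\nu$, and $\eta(x)\le C\eta(y)$ when $|x-y|\le Cr$. Thus $\eta$ is tame, $[\eta]_y\le C\eta(y)$, and $\mathcal M$ is bounded in both weighted norms. All constants are uniform in $x_0$.

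The next lemma collects everything that we need to know about the networks, apart from their tameness.

\begin{Lemma}\label{kkt}
On $\mathcal G$, for every $\psi\in C^k(\R^d)$ and every $x_0\in\overline\Omega$,
\begin{align}
|\Lambda(\psi)|&\le C\ell^{2d+2}\Gamma^2[\psi],\label{P1}\\
\Lambda(\eta\bar u)&\le C\ell^2\Gamma,\label{P2}\\
\|\uA-\bar u\|_{H^1}^2&\le C\big(\Eopt+\ell^{d+2}\Gamma^2\big).\label{P3}
\end{align}
\end{Lemma}
\begin{proof}
We have $|I_n[f\bar u]|\le CI_n[w\bar u^2]^{1/2}$ and $|J_M[g\bar u]|\le C\Gamma J_M[\bar u^2]^{1/2}$. By \eqref{quad}, \eqref{coer} and the trace inequality, $J_M[\bar u^2]\le C(1+\ah(\bar u,\bar u))$. Since $g=0$ in the Dirichlet case, we obtain $|\widehat F(\bar u)|\le C\Gamma(1+\ah(\bar u,\bar u)^{1/2})$ in both cases. Consequently
\begin{equation}\label{energy}
\max\{-\Lambda(\bar u),\,-\Lh(\bar u)\}\le\widehat F(\bar u)-\tfrac12\ah(\bar u,\bar u)\le C\Gamma^2 .
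\end{equation}
Proposition \ref{decomp}(1) gives $\lambda\le C\Gamma^2/R$, and Corollary \ref{orth} gives \eqref{P1}.

Next, Proposition \ref{decomp}(1) and Lemma \ref{multiplier} show that
\begin{align*}
\Lambda(\eta\bar u)&=\sum_ja_j\eta(x_{\theta_j})\Lambda(\phi_{\theta_j})+\sum_ja_j\Lambda\big((\eta-\eta(x_{\theta_j}))\phi_{\theta_j}\big)\\
&\le-\lambda\,(1-C/T)\sum_j|a_j|\,\eta(x_{\theta_j})+\OK\Gamma\le\OK\Gamma .
\end{align*}
This proves \eqref{P2}. Finally \eqref{P3} follows from Proposition \ref{decomp}(2) and \eqref{coer}.
\end{proof}

We also need a weighted regularity estimate of the kind used in \cite[Chapter 8]{BS}.

\begin{Lemma}\label{dual}
Let $\|\varphi\|_{1/\eta}\le1$, and let $z\in V$ satisfy $a(z,v)=\int_\Omega\varphi v$ for all $v\in V$. Then
\[
\|z\|_1+\big\||z|_2\big\|_{1/\eta}+\Big(\int_{\partial\Omega}\eta^{-1}|\nabla z|^2\Big)^{1/2}\le CT .
\]
\end{Lemma}
\begin{proof}
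Put $\mathsf X_j=\|\delta^{d/2-2+j}\nabla^jz\|_2$ for $j=0,1,2$. Testing with $\delta^{d-2}z$ gives $\mathsf X_1^2\le C\mathsf X_0\mathsf X_1+\mathsf X_0$, so $\mathsf X_1\le C(1+\mathsf X_0)$. The function $\delta^{d/2}z$ solves the equation with right-hand side
\[
\delta^{d/2}\varphi-2\nabla\delta^{d/2}\cdot\nabla z-z\Delta\delta^{d/2}.
\]
In the Robin case its boundary datum is $z\,\mathbf n\cdot\nabla\delta^{d/2}$. After a smooth extension of $\mathbf n$, this function has $H^1(\Omega)$ norm at most $C(\mathsf X_0+\mathsf X_1)$. Lemma \ref{reg} with $s=2$ therefore gives $\mathsf X_2\le C(1+\mathsf X_0)$.

To bound $\mathsf X_0$, choose $s\in(1,2)$ with $d(1-1/s)=\kappa/2$. H\"older's inequality gives $\|\varphi\|_s\le Cr^{-\kappa/2}\le C\sqrt T$. By Lemma \ref{reg} and Sobolev embedding, $\|z\|_{d/(d-2)}\le C\sqrt T$, where $d/(d-2)=\infty$ for $d=2$. This also bounds $\|z\|_1$. If $d\le4$, then
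\[
\mathsf X_0\le\|\delta^{d/2-2}\|_{2d/(4-d)}\,\|z\|_{d/(d-2)}\le CL\sqrt T .
\]
If $d\ge5$, put $t=(d-4)/(d-2)$. The inequalities of H\"older and Sobolev give
\[
\mathsf X_0\le\|\delta^{d/2-1}z\|_{2d/(d-2)}^{t}\,\|z\|_{d/(d-2)}^{1-t}\le C(1+\mathsf X_0)^t\,T^{(1-t)/2}.
\]
In both cases $\mathsf X_0+\mathsf X_1+\mathsf X_2\le CT$. Since $\delta\le C$, this bounds $\||z|_2\|_{1/\eta}$. The boundary integral is at most $C\int_\Omega\big|\delta^d|\nabla z|^2\big|_1\le C(\mathsf X_1^2+\mathsf X_1\mathsf X_2)$.
\end{proof}

\begin{Proposition}\label{weighted}
Let $\Phi=HU+\zeta_1+\ell^{-1}\zeta_2$, and define $E=E(x_0)\ge0$ and $P=P(x_0)\ge0$ by
\[
E^2=\|\nabla e\|_\eta^2+r^{-2}\|e\|_\eta^2+\iota\beta^{-1}J_M[\eta e^2],\qquad P^2=\iota\beta J_M\big[\eta(\dn u^*)^2\big].
\]
On $\mathcal G$, for every $x_0\in\overline\Omega$,
\[
E\le C\big(\|\Phi\|_\eta+P+\ell\,\Gamma^2\big).
\]
\end{Proposition}
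\begin{proof}
\emph{Step 1: energy estimate.} By \eqref{S1}, $[\eta u_H]\le C\ell^{-2d}$. Hence \eqref{P1} and \eqref{P2} give
\[
\Lambda(\eta e)=\Lambda(\eta\bar u)-\Lambda(\eta u_H)\le C\ell^2\Gamma^2 .
\]
Take $\psi=\eta e$ in \eqref{identity}, and note that $|\eta e|_1\le C\eta(|\nabla e|+r^{-1}|e|)$. Young's inequality, \eqref{quad}, \eqref{cont}, \eqref{S2} and \eqref{noise} yield
\begin{align*}
a(e,\eta e)&\ge\tfrac12\|\nabla e\|_\eta^2-Cr^{-2}\|e\|_\eta^2,\\
|(\ah-a)(e,\eta e)|&\le ChE^2+\OK,\\
|a(u_H-u^*,\eta e)|+|Z(\eta e)|&\le C\big(H\|U\|_\eta+\|\zeta_1\|_\eta\big)E+\OK\Gamma,\\
\iota J_M\big[(\beta^{-1}e+\dn u^*)\eta e\big]&\ge\tfrac12\iota\beta^{-1}J_M[\eta e^2]-\tfrac12P^2 .
\end{align*}
Combining these bounds and absorbing the terms that contain $E$, we get
\begin{equation}\label{cacc}
E\le C\big(r^{-1}\|e\|_\eta+\|\Phi\|_\eta+P+\ell\,\Gamma\big).
\end{equation}

\emph{Step 2: duality.} We may assume $\|e\|_\eta>0$. Let $z$ be as in Lemma \ref{dual} with $\varphi=\eta e/\|e\|_\eta$. Green's formula gives
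\[
\|e\|_\eta=a(e,z)-\iota\int_{\partial\Omega}e\,\dn z .
\]
By \eqref{S1}, $Sz$ is tame and $[Sz]\le CT\ell^{-d}$. Since $Sz\in V$, the last term of \eqref{identity} vanishes for $\psi=Sz$. Since $u_H-u^*\in V$, we have $a(u_H-u^*,z)=\int_\Omega\varphi(u_H-u^*)$. Therefore
\begin{align*}
a(e,z)={}&a(e,z-Sz)+(a-\ah)(e,Sz)+\Lambda(Sz)-Z(Sz)\\
&+a(u_H-u^*,z-Sz)-\int_\Omega\varphi\,(u_H-u^*).
\end{align*}
Lemmas \ref{smooth} and \ref{dual} give $\||z-Sz|_1\|_{1/\eta}\le CTH$ and $\||Sz|_2\|_{1/\eta}\le CT$. By \eqref{cont}, \eqref{quad}, \eqref{P1}, \eqref{noise} and \eqref{S2}, the six terms are bounded, in order and up to $\OK\Gamma$, by
\[
CTHE,\quad CThE,\quad CT\ell^2\Gamma^2,\quad CT\|\zeta_2\|_\eta,\quad CTH^2\|U\|_\eta,\quad CH^2\|U\|_\eta .
\]
In the Dirichlet case, $\int_\Omega|\eta e^2|_1\le C\|e\|_\eta E\le CrE^2$. The second estimate in \eqref{quad} then gives
\[
\int_{\partial\Omega}\eta e^2\le(\beta+Chr)E^2+\OK\le CH^2E^2+C\ell^4 .
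\]
By Lemma \ref{dual}, it follows that $|\int_{\partial\Omega}e\,\dn z|\le CT(HE+\ell^2)$.

Collecting the terms and using $r=T^2H$, we obtain
\[
r^{-1}\|e\|_\eta\le CT^{-1}E+C\big(\|\Phi\|_\eta+\ell\,\Gamma^2\big).
\]
Insert this into \eqref{cacc}. The term $CT^{-1}E$ is absorbed when $\epsilon$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\|\uA-u^*\|_{W^{1,p}}\le C\ell^{-c_d}$, the event $\mathcal G^c$ contributes $\OK$ to both expectations. On $\mathcal G$ we estimate the three terms of \eqref{split}. The last one is covered by \eqref{app}.

For the term $e$, note that $\int_\Omega\eta\le CL$. Also $J_M[\eta]\le C\int_\Omega|\eta|_1+\OK\le C/r$, by \eqref{quad} and the trace inequality. H\"older's inequality and $\iota\beta/r\le\ell^2$ give
\[
\|\Phi\|_\eta^q\le CL^{q/2}\int_\Omega\eta\,\Phi^q,\qquad P^q\le C\ell^qJ_M\big[\eta|\dn u^*|^q\big].
\]
If $p=q$, integrate in $x_0$ and use $\int_\Omega\eta\,dx_0\le CL$. If $p=\infty$, use $\eta^{1/q}\le\ell^{-d/q}=\sqrt T$. In both cases Proposition \ref{weighted} yields
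\[
\|E\|_p\le CT\big(\|\Phi\|_q+\ell\,\Gamma^2\big).
\]
Applying \eqref{inverse} to $e$ and its first derivatives gives
\[
|\nabla e(x_0)|+r^{-1}|e(x_0)|\le C(r/\ell)^{d/2}E(x_0)+\OK=CT^{3d}E(x_0)+\OK .
\]
Hence
\[
\|e\|_{W^{1,p}}+r^{-1}\|e\|_p\le CT^{3d+1}\big(\|\Phi\|_q+\ell\,\Gamma^2\big).
\]
By Theorem \ref{sta}(1), $\E\|\Phi\|_q\le CH$. The right-hand side therefore has expectation at most $CT^{3d+5}\ell=C\epsilon$. As $r\le\epsilon$, the term $e$ satisfies both claimed bounds.

It remains to treat the tame function $v=\uA-\bar u$. Young's inequality and \eqref{inverse} give
\[
\|v\|_{W^{1,p}}\le C\ell^{-d(1/2-1/p)}\|v\|_{H^1}+\OK .
\]
Lemma \ref{kernel} with $j=1$ and the Cauchy--Schwarz inequality give
\[
\|v\|_\infty\le CL^2\ell^{1-d/2}\|v\|_{H^1}+\OK\le C\epsilon\,\ell^{-d/2}\|v\|_{H^1}+\OK .
\]
By \eqref{P3}, $\|v\|_{H^1}\le C(\Eopt^{1/2}+\ell^{1+d/2}\Gamma)$. Taking expectations under the respective hypotheses on $\Eopt$ proves (1) and (2).
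\end{proof}

For $p=2$ no weight is needed, and the windows can be removed.

\begin{Theorem}\label{plain}
For $p=2$, both parts of Theorem \ref{main} remain true for the entire class $\mathcal P=\mathcal N_\rho(2,\mathfrak n,1/h)$ with $\mathfrak n=\lceil\ell^{-3d-2}\rceil$.
\end{Theorem}
\begin{proof}
A neuron $\rho(\omega\cdot x+b)$ with a nonzero output weight uses $\mathfrak c(\omega,b)\le d+2$ weights, namely one more than the number of nonzero entries of $(\omega,b)$. Replace $\mathcal C$ by
\[
[-1/h,1/h]+\operatorname{conv}\big\{a\rho(\omega\cdot x+b):\ |\omega_i|,|b|\le1/h,\ \ \mathfrak c(\omega,b)|a|\le\mathfrak n/h\big\}.
\]
This set is convex, contains $\mathcal P$ and consists of tame functions. The generating set is compact because $\mathfrak c$ is lower semicontinuous. Define $\bar u$ and $\Lambda$ as before, and let $\lambda$ be the maximum of $|\Lambda(\rho(\omega\cdot x+b))|$ over the admissible $(\omega,b)$. Then \eqref{crude}, \eqref{identity} and \eqref{energy} still hold. We verify Lemma \ref{kkt} with $\eta\equiv1$.

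Optimality gives $\Lambda(\bar u)\le-\lambda\mathfrak n/((d+2)h)$. This proves \eqref{P2}, and with \eqref{energy} it gives $\lambda/h\le C\Gamma^2/\mathfrak n$.

For \eqref{P1} we use the standard representation of plane waves by neurons; see \cite{SX}. Let $\xi_0=1/(2\sqrt d\,h)$. Write a frequency $\xi$ with $|\xi|\le\xi_0$ as $t\omega$, with $|\omega|=\xi_0$ and $0\le t\le1$. Then
\[
\int_\R\rho'(\omega\cdot x+b)e^{-\mathrm itb}\,db=\widehat{\rho'}(t)\,e^{\mathrm i\xi\cdot x}.
\]
Here $\widehat{\rho'}(t)$ equals $\pi t/\sinh(\pi t)$ or $\pi t/\sinh(\pi t/2)$, so it is bounded below on $[0,1]$. Since $|\omega\cdot x|\le1/(2h)$ on $\Omega$, the range $|b|>1/h$ contributes $\OK$ in $C^1(\overline\Omega)$. Integration by parts on the remaining range gives $|\Lambda(e^{\mathrm i\xi\cdot x})|\le C\lambda/h+\OK\Gamma$. Multiply $\psi$ by a fixed cutoff equal to one near $[0,1]^d$. Then $|\widehat\psi(\xi)|\le C[\psi](1+H|\xi|)^{-k}$, and by \eqref{crude} the frequencies $|\xi|>\xi_0$ contribute $\OK\Gamma[\psi]$ to $\Lambda(\psi)$. Fourier inversion gives $|\Lambda(\psi)|\le(CH^{-d}\lambda/h+\OK\Gamma)[\psi]$, which implies \eqref{P1}.

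For \eqref{P3}, the proof of Proposition \ref{decomp}(2) provides $\tilde u\in\mathcal C$ with at most $\ell^{-d}$ neurons and $\|\tilde u-\bar u\|_{C^1(\overline\Omega)}=\OK$. Let $a_j$ be its output weights, and put $t=(d+3)\ell^{-d}/\mathfrak n$. Split the $j$th neuron of $(1-t)\tilde u$ into $\lceil(1-t)h|a_j|\rceil$ equal copies. All weights are then bounded by $1/h$, and at most $(1-t)\mathfrak n+(d+2)\ell^{-d}+1\le\mathfrak n$ of them are nonzero. So $(1-t)\tilde u\in\mathcal P$. Convexity, $\Lh(0)=0$ and \eqref{energy} give
\[
\inf_{\mathcal P}\Lh\le(1-t)\Lh(\bar u)+\OK\Gamma\le\Lh(\bar u)+C\ell^{2d+2}\Gamma^2 ,
\]
and \eqref{P3} follows as before.

For $\eta\equiv1$, Lemma \ref{dual} follows from Lemma \ref{reg} with $s=2$. The proof of Proposition \ref{weighted} then applies unchanged, with $P\le\ell\,\Gamma$. It gives $\|\nabla e\|_2+r^{-1}\|e\|_2\le C(\|\Phi\|_2+\ell\,\Gamma^2)$. The other terms of \eqref{split} and the event $\mathcal G^c$ are handled as in Theorem \ref{main}.
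\end{proof}

Finally, the exponent of $n$ in \eqref{samples} cannot be lowered, apart from $\mu$. The argument is the classical one with random signs. Related lower bounds for elliptic equations are in \cite{Hei,Lu}.

\begin{Proposition}\label{lower}
Let $w=1$ and $g=0$. Suppose that a possibly randomized and adaptive algorithm computes $u$ from at most $n\ge1$ point values of $f$. Then
\[
\sup_{\|f\|_\infty\le1}\E\|u-u^*\|_{H^1}\ge cn^{-1/d},\qquad
\sup_{\|f\|_\infty\le1}\E\|u-u^*\|_{2}\ge cn^{-2/\max\{d,4\}} .
\]
\end{Proposition}
\begin{proof}
Divide a fixed closed cube in $\Omega$ into between $2n$ and $Cn$ congruent cubes $\Box_j$, with centers $x_j$ and side $t\asymp n^{-1/d}$. Attach independent uniform signs $\varsigma_j$ to them. In both examples below, one value of $f$ reveals at most one sign. Condition on the randomness of the algorithm and on the revealed signs. Then $u$ is fixed, while at least $n$ signs remain independent and uniform.

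First let $u^*=c\,t^2\sum_j\varsigma_j\psi((x-x_j)/t)$, where $0\ne\psi\in C_c^\infty((-\frac12,\frac12)^d)$. For small $c$, the source $f=-\Delta u^*+u^*$ satisfies $\|f\|_\infty\le1$. Flipping all unrevealed signs and using the triangle inequality shows that the conditional expected error is at least the norm of the unrevealed part of $u^*$. This norm is at least $ct$ in $H^1$ and $ct^2$ in $L^2$.

Next let $f=\sum_j\varsigma_j\mathbf 1_{\Box_j}$, and let $\psi\in C_c^\infty(\Omega)$ equal one on the large cube. Then $\int_\Omega u^*(\psi-\Delta\psi)=t^d\sum_j\varsigma_j$. Flipping the unrevealed signs and applying Khintchine's inequality gives an expected $L^2$ error of at least $ct^d\sqrt n\ge cn^{-1/2}$.
\end{proof}

\section{Conclusions and Extensions}

For the networks \eqref{class}, the deep Ritz method with its standard loss approximates the gradient uniformly at the best rate known for this loss in $H^1$, up to $\mu$. It approximates the solution uniformly at twice that order. The estimates cover Dirichlet, Neumann and Robin conditions, and they require an almost minimal number of values of the source.

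Several questions remain. For $p>2$ our proof needs the windows in \eqref{unit}, and we do not know whether the result holds for an entire class $\mathcal N_\rho(\mathcal D,\mathfrak n,B)$. Proposition \ref{lower} concerns the number $n$ of source values, and we make no optimality claim for the number $N$ of points in the gradient term. As in \cite{JLLWY}, the optimization error enters as a hypothesis, and the constants depend on $d$. It would be useful to verify this hypothesis for gradient methods, and to replace the loss $\mu$ by logarithmic factors.

\end{document}
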